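# Sharp Control-Averaged Hypergradient Bounds for Bi-level PINNs with Langevin-Trained Mean-Field Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level physics-informed neural networks (PINNs) train a network on the state equation and update the control by implicit differentiation in weight space. The resulting hypergradient must approximate the adjoint gradient, although the network is trained on neither the linearized nor the adjoint equation. We prove that it does, on average over controls, for finite-width mean-field networks trained to equilibrium by Langevin dynamics on the integral loss. We assume a smooth, stable, possibly nonlinear PDE whose states are $C^s$ in the control and can be approximated to accuracy $\varepsilon$ with bounded weights.

On every segment of controls of length $\varepsilon^{1/s}$, the damped Gauss–Newton hypergradient has root mean square error $O(\varepsilon^{1-1/s})$ in the direction of the segment, outside an exponentially unlikely set of weights. The exponent is sharp. The constant does not involve the smallest Hessian eigenvalue or the number of controls. A slightly weaker bound holds for the damped full Hessian. Counterexamples show that the averaging cannot be dropped and that a small training loss alone is insufficient.

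As a consequence, a randomized bi-level algorithm started at a control with zero state finds approximate stationary points of the true problem. For a fixed neuron architecture, its continuous training time is polynomial in $1/\varepsilon$.

## 1 Introduction

PDE constrained optimization (PDECO) asks for a control that minimizes a cost depending on the solution of a PDE. Hao et al. (2023) introduced a bi-level method for it, called BPN. Its inner loop fine-tunes a PINN on the PDE residual, and its outer loop differentiates through the trained weights. This removes the penalty weight of earlier PINN methods and requires no adjoint PDE.

Their analysis compares the computed hypergradient with the exact hypergradient *of the network problem*. It assumes an invertible weight Hessian, and its constants grow with the norm of the inverse. It leaves open whether either hypergradient is close to the gradient *of the PDECO problem*.

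There is a real obstacle. An accurate state does not imply an accurate derivative of the state with respect to the control. Implicit differentiation can represent this derivative only through the tangent features of the current network, and those features were learned for a different function. Recent guarantees for the true gradient therefore add an adjoint network or an adjoint solver (Petrulionyte et al., 2024; El Khoury et al., 2026; Lundqvist et al., 2026).

We show that neither is needed for mean-field networks trained with noise. As the control moves, the trained neuron distribution traces a curve. We bound the average Fisher information of this curve by the approximation error. At most controls, the change of the state can therefore be reproduced by a moderate change in the output weights of the neurons already present.

Our contributions, under the smoothness, stability and approximation conditions of Assumption 1, are as follows.

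- We bound the control-averaged distance between the damped weight-space hypergradient of one trained network and the adjoint gradient (Theorem 1). The width needed is polynomial in $1/\varepsilon$ and in the number of weights per neuron. We know of no earlier bound of this kind for feature-learning networks.
- We prove that a randomized BPN, trained by continuous-time Langevin dynamics from random weights and a zero initial state, reaches approximate stationarity for the true problem (Theorem 2). This covers steady Navier–Stokes control in the uniqueness regime, with a Sobolev-norm loss (Corollary 1).
- We show that the Gauss–Newton exponent is sharp and that the bound cannot hold at every control. We also show that a network with arbitrarily small loss can have a wrong hypergradient at every admissible control (Proposition 1).

## 2 Related Work

**Neural approaches to PDECO.** Lu et al. (2021) impose the PDE by penalties. BPN uses implicit differentiation with Broyden's method, and Kong et al. (2026) report a faster hypergradient method on a related task. BiLO (Zhang et al., 2024) trains for sensitivities by adding the derivative of the residual to the loss. For physics-informed neural operators, Lundqvist et al. (2026) bound the gradient error by the residual plus a sensitivity term, and remove that term with an adjoint solve. Bochev and Gunzburger (2006) study least-squares inner problems over linear finite element spaces, where the tangent space does not depend on the control.

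**Bi-level optimization with neural networks.** Standard hypergradient estimates assume strong convexity or contraction (Grazzi et al., 2020). Arbel and Mairal (2022) treat degenerate inner problems in parameter space. Petrulionyte et al. (2024) differentiate in function space and fit the adjoint with a second network. El Khoury et al. (2026) obtain end-to-end statistical rates for this approach, for least squares in the neural tangent kernel regime. We analyze the one-network formula with learned features, but do not study sampling error.

**Mean-field Langevin dynamics.** The Gibbs description of trained neurons is standard (Mei et al., 2018; Nitanda et al., 2022; Chizat, 2022). Our finite-width comparison uses the Bregman identity employed by Nitanda (2024). Width-uniform functional inequalities for convex energies were proved by Wang (2024) and Chewi et al. (2024). The auxiliary mixing estimate behind Theorem 2 uses established methods: a Bochner-type spectral gap argument (Boudou et al., 2006), weak Poincaré inequalities (Röckner and Wang, 2001), and warm starts (Huang et al., 2024). Our integration by parts over controls is related in spirit to Stein-type bounds on Jacobians of regularized estimators (Bellec and Zhang, 2021).

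## 3 Methodology

### 3.1 Preliminaries

Let $Y,Z$ be real separable Hilbert spaces. The admissible controls form a compact convex set $\Theta_0\subset\mathbb R^d$, with open $r$-neighborhood $\Theta_r$. The state $y(\theta)\in Y$ solves $e(y,\theta)=0$, where $e$ takes values in $Z$ and includes the boundary conditions. The PDECO problem and the PINN loss are
$$
\min_{\theta\in\Theta_0}\ j(\theta):=\mathcal J(y(\theta),\theta),\qquad \ell(y,\theta):=\tfrac12\|e(y,\theta)\|^2 .
$$
The adjoint method computes $\nabla j$.

A neuron has weights $\xi=(a,v)\in\Xi:=[-1,1]^D$ and output $\phi(\xi)=a\,\psi(v)\in Y$. Here $\psi(v)$ may be one hidden unit or a subnetwork of any depth. Weight scales are absorbed into $\psi$. For $w=(\xi_1,\dots,\xi_n)$, put
$$
y_w=\frac1n\sum_{i=1}^n\phi(\xi_i),\qquad \mathcal E(w,\theta)=\ell(y_w,\theta),\qquad G=\frac{\partial y_w}{\partial w}.
$$
Gradients, Hessians and adjoints in $w$ refer to the inner product $\langle x,z\rangle_n=\frac1n\sum_i x_i\cdot z_i$. Let $\mathcal C$ be the closed convex hull of $\phi(\Xi)$. It is symmetric about $0$.

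### 3.2 Noisy Training in the Inner Loop

Training at temperature $T$ means running
$$
\mathrm dw=-\nabla_w\mathcal E(w,\theta)\,\mathrm dt+\sqrt{2T}\,\mathrm d\mathbf B_t ,
$$
with $\mathbf B$ a standard Brownian motion and normal reflection at the boundary of $\Xi^n$. This is the continuous-time form of noisy gradient descent with weight clipping. All weights are trained. If $\rho_0$ is the uniform law on $\Xi$, the equilibrium law is
$$
\Pi_\theta\propto e^{-n\mathcal E(w,\theta)/T}\rho_0^{\otimes n}.
$$

### 3.3 Hypergradient Computation

We consider two damped curvature matrices:
$$
H=G^*e_y^*e_yG+\gamma I\quad\text{(Gauss–Newton)},\qquad H=\nabla_w^2\mathcal E+\gamma I\quad\text{(full Hessian)},
$$
where $e_y$ is evaluated at $(y_w,\theta)$. Call $z$ *admissible* if $|Hz-\nabla_w\mathcal J(y_w,\theta)|_n\le\sqrt\gamma$. The hypergradient is the one used in BPN:
$$
h=\partial_\theta\mathcal J(y_w,\theta)-\partial_\theta\langle\nabla_w\mathcal E(w,\theta),z\rangle_n ,\tag{1}
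$$
with $w$ and $z$ held fixed in the derivatives.

Any linear solver may be used, including Broyden's iteration when its output passes the residual test. In Algorithm 1 the solver is a measurable function of $(w,\theta)$ that returns an admissible $z$ whenever $H\succeq\gamma I/2$, and any vector otherwise.

Let $L_j\ge1$ bound $|\nabla j|$ and $\|\nabla^2j\|$ on $\Theta_2$. The remaining parameters are fixed in Section 4.

> **Algorithm 1 (BPN with perturbed controls).** The input is $\theta_0\in\Theta_0$.
>
> 1. Draw $w\sim\rho_0^{\otimes n}$ and train at $\theta_0$ for time $t_*$.
> 2. For $i=0,\dots,N-1$:
>    - Draw $\zeta$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$.
>    - For $l=1,\dots,s-1$, move the training control along a straight line to $\theta_i+l\varepsilon^{1/s}\zeta$. Use the smallest positive number of equal steps of length at most $T^3$, and fine-tune for time $t_*$ after each step. Then compute (1) and round each coordinate to the nearest point of $\varepsilon\mathbb Z\cap[-L_j,L_j]$. Call the result $h_l$.
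>    - Set $\hat h=\sum_{l=1}^{s-1}(-1)^{l-1}\binom{s-1}{l}h_l$ and $\theta_{i+1}=\operatorname{Proj}_{\Theta_0}(\theta_i-\hat h/L_j)$.
> 3. Output a uniformly chosen iterate $\theta_{\rm out}$ among $\theta_0,\dots,\theta_{N-1}$.

Each outer step uses $s-1$ hypergradients, whatever the number of controls.

## 4 Theoretical Analysis and Discussion

**Error relative to the adjoint gradient.** All derivative bounds below are in operator norm.

**Assumption 1.** There are constants $1\le R\le L$ and integers $s\ge3$, $k\ge2$ such that, with $\mathcal U=\{y:\|y\|<R+1\}$:

- **(a)** On $\mathcal U\times\Theta_2$, $e$ is $C^3$ and $\mathcal J$ is $C^s$. They and their derivatives up to these orders are bounded by $L$.
- **(b)** On $\Theta_2$, the state is $C^s$ with derivatives bounded by $L$, and $\|y(\theta)\|\le R$. The PDE is stable: $\|y-y(\theta)\|\le L\|e(y,\theta)\|$ for $y\in\mathcal U$.
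- **(c)** The map $\phi$ is $C^k$ with derivatives bounded by $L$, and $\|\phi\|\le R$.
- **(d)** $\operatorname{dist}(y(\theta),\tfrac12\mathcal C)\le\varepsilon$ for all $\theta\in\Theta_2$.

Condition (d) says that each state is approximable using half the permitted range of output weights. Different controls may use unrelated networks.

Throughout, $C,c,C_0,C_1,\varepsilon_0$ are positive constants depending only on $L,s,k$, and $L_j$ is chosen to depend only on $L$. Set
$$
\Lambda=D\log(2\sqrt D/\varepsilon),\qquad T=16L^8\varepsilon^2/\Lambda ,
$$
and define the damping $\gamma$ and the accuracy $\sigma$ by the following table.

| Curvature | $\gamma$ | $\sigma$ |
|---|---|---|
| Gauss–Newton | $T$ | $\varepsilon^{1-1/s}$ |
| Full Hessian | $C_1\varepsilon^{2-2/k}$ | $\sqrt\Lambda\,\varepsilon^{1-1/s-1/k}$ |

**Theorem 1** (Proof in Appendix B.2). *Let Assumption 1 hold with $\varepsilon\le\varepsilon_0$, and let $n\ge C_0T^{-3}$. There are sets $\mathcal W_\theta$ with $\Pi_\theta(\mathcal W_\theta)\ge1-2e^{-1/T}$, and a continuous function $\Delta(\theta,u)$ of $\theta\in\Theta_1$ and unit vectors $u$, with the following properties.*

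1. *If $w\in\mathcal W_\theta$, then $\|y_w-y(\theta)\|\le C\varepsilon$ and $\gamma I/2\preceq H\preceq CI$. For every admissible $z$,*
$$|u\cdot(h-\nabla j(\theta))|^2\le\Delta(\theta,u).$$
2. *For every segment $\{\theta+tu:0\le t\le r\}\subset\Theta_1$,*
$$
\frac1r\int_0^r\Delta(\theta+tu,u)\,\mathrm dt\le C\sigma^2\Big(1+\frac{\varepsilon^{1/s}}r\Big).
$$

High-order finite differences of $\varepsilon$-accurate states also have error $\varepsilon^{1-1/s}$, but they need new solves for each direction. Theorem 1 gives this averaged accuracy in every direction from one network and one linear system. Conjugate gradients find an admissible $z$ with $O(\gamma^{-1/2}\log(1/\gamma))$ products by $H$.

**Convergence of the bi-level method.** We measure stationarity by the gradient mapping
$$
\mathcal R(\theta)=L_j\big(\theta-\operatorname{Proj}_{\Theta_0}(\theta-\nabla j(\theta)/L_j)\big).
$$

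**Theorem 2** (Proof in Appendix B.4). *Let Assumption 1 hold with $\varepsilon\le\varepsilon_0$, and suppose $y(\theta_0)=0$. Run Algorithm 1 with $n=\lceil C_0dT^{-3}\rceil$, $t_*=ne^{6\Lambda}$ and $N=\lceil\varepsilon^{-2}\rceil$. Then*
$$
\mathbb E|\mathcal R(\theta_{\rm out})|^2\le Cd^{3/2}\sigma^2 ,
$$
*and the total training time is at most $Cd^{3/2}\Lambda^6\varepsilon^{-14}(2\sqrt D/\varepsilon)^{6D}$. If $j$ is $\mu$-strongly convex on $\Theta_0$ with minimizer $\theta^*$, then $\mathbb E|\theta_{\rm out}-\theta^*|^2\le C\mu^{-2}d^{3/2}\sigma^2$.*

Convergence of the inner loop is proved here, although $\ell$ need not be convex in $y$. The width is polynomial in $D$, while the time bound is exponential in $D$.

**Why the learned features suffice.** In the mean-field limit, neurons have law $\rho\propto e^{-\langle p,\phi\rangle/T}\rho_0$, where $p$ is the gradient of the loss in $Y$. Its norm is $O(\varepsilon)$. The spare range in (d) forces its pairing with every state to be much smaller, of order $\varepsilon^2$. Interpolation extends this bound to derivatives of the state, and integration by parts then bounds the average Fisher information $\int(\partial_u\log\rho)^2\mathrm d\rho$. Finally,
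$$
\partial_u\int\phi\,\mathrm d\rho=\int(\partial_u\log\rho)\,\phi\,\mathrm d\rho ,
$$
so the Fisher information bounds the squared change of output weights needed to follow the state.

## 5 Examples

### 5.1 Navier–Stokes Control

Let $\Omega$ be a smooth domain in the unit ball of $\mathbb R^q$, $q\in\{2,3\}$, and let $f_1,\dots,f_d$ be smooth forces on $\overline\Omega$. For $y=(\mathbf u,\mathsf p)\in H^2(\Omega)^q\times H^1(\Omega)$, take
$$
e(y,\theta)=\Big(-\tfrac1{\rm Re}\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla\mathsf p-\sum_l\theta_lf_l,\ \operatorname{div}\mathbf u,\ \mathbf u|_{\partial\Omega},\ \int_\Omega\mathsf p\Big),
$$
measured in $L^2\times H^1\times H^{3/2}(\partial\Omega)\times\mathbb R$. Let $\mathcal J$ be a continuous quadratic cost, such as tracking error or dissipation. Use one hidden layer, with
$$
\phi=R_0\,a\,\mathbf c\,(\omega\cdot x-2b)_+^{k+3},\qquad \mathbf c\in[-1,1]^{q+1},\qquad D=2q+3 .
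$$

**Corollary 1** (Proof in Appendix A.1). *Suppose $0\in\Theta_0$ and, for each $\theta\in\overline{\Theta_2}$, the flow is unique and its linearization is injective. This holds for small $\rm Re$. For any $s\ge3$, $k\ge2$ and sufficiently large fixed $R_0$, Assumption 1 holds for every $\varepsilon>0$ with the same $L$. Hence Algorithm 1, started at $\theta_0=0$, achieves $\mathbb E|\mathcal R(\theta_{\rm out})|^2\le\eta^2$ with width and training time polynomial in $1/\eta$.*

### 5.2 Sharpness

**Proposition 1** (Proof in Appendix A.2). *The following occur for linear problems with one control that satisfy Assumption 1 with constants independent of $\varepsilon$.*

1. ***The exponent is sharp.*** *For every neuron satisfying (c) in an infinite-dimensional $Y$ and every small $\varepsilon$, there is a problem on which the Gauss–Newton error has mean square at least $c\varepsilon^{2-2/s}$ on every segment of length $\varepsilon^{1/s}$, whatever the weights.*
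2. ***Averaging and feature learning are needed.*** *For each small $\varepsilon$ there are elliptic problems in dimensions $q\to\infty$, with cosine neurons and $L$ independent of $q$, whose Gauss–Newton error at $\theta=0$ is at least $1/9$ with $\Pi_0$-probability tending to one. With the tangent features of the initialization, the same failure occurs at every control. Both statements hold at every width.*
3. ***A small loss is not enough.*** *There are a fixed problem and a specially constructed $C^\infty$ neuron such that, at every admissible control, some networks have arbitrarily small loss and $|h-j'|\ge1/4$. This holds for exact linear solves, both curvature matrices and every $\gamma>0$.*

## 6 Conclusions

For Langevin-trained mean-field PINNs satisfying Assumption 1, learning the state also supplies the features needed to differentiate it, on average over controls. This connects the damped BPN hypergradient to the adjoint gradient, at a sharp rate in the Gauss–Newton case. Our analysis uses exact integrals and continuous training time. It does not cover noiseless training or trainable layers shared between neurons, and it makes no claim about the convergence of Broyden's iteration.

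## A Details of the Examples

### A.1 Proof of Corollary 1

Write $e=\mathcal Ay+\mathcal N(y)-f(\theta)$, where $\mathcal N$ is the convection term. We use three classical facts (Temam, 1977):

- The Stokes operator $\mathcal A:Y\to Z$ is bounded below.
- For $m\ge2$, it is an isomorphism from the divergence-free, zero-trace, mean-zero-pressure subspace of $H^m\times H^{m-1}$ onto the forces in $H^{m-2}$.
- For bounded forces and small $\rm Re$, steady flows are unique and have injective linearization.

The linearization is a compact perturbation of $\mathcal A$. Being injective, it has the first two properties as well. Elliptic regularity and the implicit function theorem show that $y(\theta)$ is smooth in $\theta$ with values in every Sobolev space, uniformly on $\overline{\Theta_2}$.

For (d) we use the Fourier argument of Barron (1993). The states have extensions to $\mathbb R^q$ for which $\int(1+|\omega|)^{k+4}|\hat y(\omega)|\,\mathrm d\omega$ is bounded uniformly in $\theta$. For $F\in C_c^\infty(-2,2)$ and $|t|\le1$,
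$$
F(t)=\frac1{(k+3)!}\int_{-2}^2F^{(k+4)}(\beta)(t-\beta)_+^{k+3}\,\mathrm d\beta .
$$
Apply this to $\cos(|\omega|t+\varphi)$ times a cutoff equal to one on $[-1,1]$, with $t=\omega\cdot x/|\omega|$. Fourier inversion then writes each state as an integral of neurons against a signed measure of mass $O(1/R_0)$. Thus $y(\theta)\in\frac12\mathcal C$ for large $R_0$. Fix such an $R_0$, and then $R$. Conditions (a) and (c) are immediate.

Suppose stability fails for every $L$. Then there are $y_i\in\mathcal U$ and $\theta_i\to\theta$ with $\|e(y_i,\theta_i)\|=o(\|y_i-y(\theta_i)\|)$. The space $H^2$ embeds compactly in $W^{1,4}\cap L^\infty$, so $\mathcal N(y_i)$ converges along a subsequence. Hence $\mathcal Ay_i$ converges, and so does $y_i$. By uniqueness the limit is $y(\theta)$. Taylor's formula now contradicts the lower bound on the linearization at $y(\theta)$.

This proves Assumption 1. Since $y(0)=0$, Theorem 2 gives the last claim. ∎

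### A.2 Proof of Proposition 1

Take $Z=Y$ and $e=y-y(\theta)$. An injective linear PDE $\mathcal Ay=f(\theta)$ has this loss when $Y$ is normed by $\|\mathcal Ay\|$. Let $\|g\|=1$, $\mathcal J=\langle g,y\rangle$ and $y'(\theta)=\beta(\theta)g$. Then $j'=\beta$ and $h=\beta\langle G^*g,z\rangle_n$.

For Gauss–Newton, admissibility gives $|z|_n\le(|G^*g|_n+\sqrt\gamma)/\gamma$. Therefore
$$
|G^*g|_n\le\sqrt\gamma/8\quad\Longrightarrow\quad|h-j'|\ge\tfrac23|\beta|.\tag{2}
$$

**Part 1.** Let $y(\theta)=\varepsilon\sin(\theta\varepsilon^{-1/s})g$. Its derivatives up to order $s$ are bounded by one, and it lies within $\varepsilon$ of $0\in\frac12\mathcal C$. The set $\{\phi'(\xi)u:\xi\in\Xi,\ |u|\le1\}$ is compact. A sufficiently late member $g$ of an orthonormal sequence therefore satisfies the hypothesis of (2) for all $w$. The claim follows from $\beta=\varepsilon^{1-1/s}\cos(\theta\varepsilon^{-1/s})$.

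**Part 2.** On $\Omega=(-\pi,\pi)^q$, let $Y$ be the completion of $C^2(\overline\Omega)$ under the PINN norm
$$
\|y\|^2=\|y-q^{-1}\Delta y\|_{L^2(\Omega)}^2+\|y\|_{L^2(\partial\Omega)}^2 ,
$$
with normalized measures. Take $\phi=a\cos(v\cdot x)$, so $D=q+1$. For unit $u$, each moment of $u\cdot x$ under either measure is bounded independently of $q$. Hence (c) holds uniformly in $q$.

The $2^{q-1}$ functions $\cos(v\cdot x)$, with $v\in\{0,1\}^q$ of even sum, are orthogonal in the interior and on each face. Their norms are at least one, so their normalizations $g_v$ lie in $\mathcal C$. With $\Theta_0=[-1,1]$, each problem $y(\theta)=\theta g_v/6$ satisfies Assumption 1.

By Bessel's inequality, $\sum_v|G^*g_v|_n^2\le DL^2$ for every $w$. Fix any law of $w$ that does not depend on $v$. By Markov's inequality, some $g_v$ satisfies the hypothesis of (2) with probability at least $1-128DL^22^{-q}/T$, which tends to one. Both $\Pi_0$ and $\rho_0^{\otimes n}$ are such laws.

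**Part 3.** We adapt the binary-expansion idea of Kupka (1965). Let $g,g_1,g_2,\dots$ be orthonormal. Using disjoint bumps of widths comparable to $l^{-2}$, construct a $C^\infty$ map $\psi:[-1,1]\to Y$ that is constant near points $v_{l,b}$, for $l\ge1$ and $b\in\{0,1\}$, with
$$
\psi(v_{l,b})=60\cdot2^{-l/2}(g_l+2^{-l/4}bg).
$$
Let $\Theta_0=[0,1]$ and $y(\theta)=\sum_l2^{-3l/4}g_l+\theta g$. If $\theta=\sum_lb_l2^{-l}$, then
$$
y(\theta)=\frac1{60}\sum_l2^{-l/4}\psi(v_{l,b_l})\in\tfrac1{10}\mathcal C .
$$
Since $y(\theta)=(1-\theta)y(0)+\theta y(1)$, condition (d) holds on $\Theta_2$ for every $\varepsilon$.

Networks using only the hidden weights $v_{l,b_l}$ approximate $y(\theta)$ arbitrarily well. At these networks $\phi''=0$, so the two curvature matrices coincide. The range of $G$ is orthogonal to $\lambda=g-\sum_l2^{-l/4}b_lg_l$. Since $\langle\lambda,g\rangle=1$ and $\|\lambda\|^2<4$, the projection of $g$ onto that range has squared norm at most $3/4$. Hence
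$$
h=\langle g,G(G^*G+\gamma I)^{-1}G^*g\rangle\le\tfrac34,\qquad j'=1 .\qquad∎
$$

## B Proof of Theorems

We take $\varepsilon_0$ small and $C_0$ large as needed. In particular, $\Lambda\ge1$ and $T\le C\varepsilon^2\le1$. Implied constants depend only on $L,s,k$.

Stability gives $B_0:=\nabla_y^2\ell(y(\theta),\theta)=e_y^*e_y\succeq L^{-2}I$. By (a), there is a constant $r_0\in(0,1)$ with
$$
\tfrac1{2L^2}I\preceq\nabla_y^2\ell(y,\theta)\preceq2L^2I\qquad\text{if }\|y-y(\theta)\|\le r_0 .\tag{3}
$$
For a unit vector $u$, write $g=\partial_uy(\theta)$. Differentiating $\nabla_y\ell(y(\theta),\theta)=0$ shows that, whenever $y=y(\theta)+O(\varepsilon)$,
$$
\nabla_y^2\ell(y,\theta)=B_0+O(\varepsilon),\qquad\partial_u\nabla_y\ell(y,\theta)=-B_0g+O(\varepsilon).\tag{4}
$$
We also use the Landau–Kolmogorov inequality. For $F\in C^m[0,\delta]$ and $1\le i\le m$,
$$
|F^{(i)}(0)|\le C_m\big(\delta^{-i}\sup|F|+\delta^{m-i}\sup|F^{(m)}|\big).\tag{5}
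$$
It follows from Taylor's formula and the equivalence of norms on polynomials of bounded degree.

### B.1 The Trained Neuron Distribution

For a probability measure $\rho$ on $\Xi$, put $y_\rho=\int\phi\,\mathrm d\rho$. For $p\in Y$, let $\rho^p\propto e^{-\langle p,\phi\rangle/T}\rho_0$ and $M(p)=y_{\rho^p}$. Then $M'(p)=-\Sigma/T$, where $\Sigma\succeq0$ is the covariance of $\phi$ under $\rho^p$.

**Lemma 1.** *There are $C^1$ maps $m,p:\Theta_2\to Y$ with $p=\nabla_y\ell(m,\theta)$ and $m=M(p)$, such that*
$$
\|m-y(\theta)\|+\|p\|\le C\varepsilon,\qquad A:=\sup_{x\in\mathcal C}|\langle p,x\rangle|\le3T\Lambda=48L^8\varepsilon^2 .
$$

*Proof.* Every $x\in\mathcal C$ equals $\mathbb E\phi(\xi)$ for some random $\xi\in\Xi$. Replace $\xi$ by $(1-\tau)\xi+\tau\xi'$, where $\tau=\varepsilon/(2\sqrt D)$ and $\xi'\sim\rho_0$ is independent. This moves $\xi$ by at most $\varepsilon$. The new law $\rho_x$ has density at most $\tau^{-D}=e^\Lambda$ with respect to $\rho_0$. Thus
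$$
\|y_{\rho_x}-x\|\le L\varepsilon,\qquad\mathrm{KL}(\rho_x\|\rho_0)\le\Lambda .\tag{6}
$$

The functional $\ell(y_\rho,\theta)+T\,\mathrm{KL}(\rho\|\rho_0)$ is weakly lower semicontinuous on a compact set, so it has a minimizer $\rho$. Put $m=y_\rho$ and $p=\nabla_y\ell(m,\theta)$. By (d) and (6), the minimum is at most $C\varepsilon^2$. Stability and (3) give $\|m-y(\theta)\|+\|p\|\le C\varepsilon$.

Compare $\rho$ with $(1-t)\rho+t\rho'$, use convexity of KL, and let $t\downarrow0$. This shows that $\rho$ minimizes $\langle p,y_{\rho'}\rangle+T\,\mathrm{KL}(\rho'\|\rho_0)$ over $\rho'$. By the Gibbs variational principle, $\rho=\rho^p$.

We bound $A$ by a Slater-type argument. Testing the last minimality with $\rho_x$ and minimizing over $x\in\mathcal C$ gives
$$
\langle p,m\rangle\le-A+L\varepsilon\|p\|+T\Lambda .
$$
On the other hand, (d) and (3) give
$$
\langle p,m\rangle=\langle p,y(\theta)\rangle+\langle p,m-y(\theta)\rangle\ge-\frac A2-\varepsilon\|p\|+\frac{\|p\|^2}{8L^6}.
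$$
Hence
$$
\frac A2\le T\Lambda+2L\varepsilon\|p\|-\frac{\|p\|^2}{8L^6}\le T\Lambda+8L^8\varepsilon^2=\frac32T\Lambda .
$$

It remains to prove smoothness. The equation $m=M(\nabla_y\ell(m,\theta))$ has at most one solution in the ball of (3). Indeed, two solutions satisfy $0\ge\langle p-p',m-m'\rangle\ge c\|m-m'\|^2$. Its linearization in $m$ is $I+\Sigma B/T=(B^{-1}+\Sigma/T)B$, with $B=\nabla_y^2\ell(m,\theta)$, and is invertible. The implicit function theorem and uniqueness show that $m$ and $p$ are $C^1$. ∎

The next lemma is the main estimate. Dots denote derivatives in the control direction $u$. Let
$$
\mathcal I=\langle\dot p,\Sigma\dot p\rangle/T^2 ,
$$
which is the Fisher information of $\rho^{p(\theta)}$ in that direction.

**Lemma 2.** *On every segment in $\Theta_1$ of direction $u$ and length $r$,*
$$
\int_0^r\big(\|\dot m-g\|^2+T\mathcal I\big)\,\mathrm dt\le C\big(\varepsilon^{2-1/s}+r\varepsilon^{2-2/s}\big).
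$$

*Proof.* Differentiating the two equations in Lemma 1 and using (4) gives
$$
\dot m=-\Sigma\dot p/T,\qquad\dot p=B(\dot m-g)+O(\varepsilon),\qquad B=\nabla_y^2\ell(m,\theta).
$$
The error term involves $\|g\|\le L$ but not $\dot m$. By (3) and Young's inequality,
$$
-\langle\dot p,g\rangle=\langle\dot p,\dot m-g\rangle-\langle\dot p,\dot m\rangle\ge c\|\dot m-g\|^2-C\varepsilon^2+T\mathcal I .\tag{7}
$$

Fix $\theta\in\Theta_1$, freeze $p=p(\theta)$, and put $F(t)=\langle p,y(\theta+tu)\rangle$ for $0\le t\le1$. Lemma 1 and (d) give $|F|\le A/2+\varepsilon\|p\|\le C\varepsilon^2$. Also $|F^{(s)}|\le L\|p\|\le C\varepsilon$. Applying (5) with $\delta=\varepsilon^{1/s}$ yields
$$
|\langle p,g\rangle|\le C\varepsilon^{2-1/s},\qquad|\langle p,\dot g\rangle|\le C\varepsilon^{2-2/s}
$$
at every point of the segment. Now integrate (7), using
$$
-\langle\dot p,g\rangle=-\frac{\mathrm d}{\mathrm dt}\langle p,g\rangle+\langle p,\dot g\rangle .\qquad∎
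$$

To pass to finite width, let $K=\int\phi\otimes\phi\,\mathrm d\rho^p$ and $\hat K=\frac1n\sum_i\phi(\xi_i)\otimes\phi(\xi_i)$. Note that $K\succeq\Sigma$. Define
$$
\mathcal W_\theta=\{w:\ \|y_w-m\|\le T,\ \|\hat K-K\|\le T\}.
$$

**Lemma 3.** *If $n\ge C_0T^{-3}$, then $\Pi_\theta(\|y_w-m\|>T)\le e^{-cnT}$ and $\Pi_\theta(\mathcal W_\theta)\ge1-2e^{-1/T}$.*

*Proof.* Let $\mathcal D(y)=\ell(y,\theta)-\ell(m,\theta)-\langle p,y-m\rangle$. On $\mathcal U$,
$$
c\|y-m\|^2\le\mathcal D(y)\le C\|y-m\|^2 .\tag{8}
$$
The upper bound follows from (a). The lower bound follows from (3) when $\|y-y(\theta)\|\le r_0$. Otherwise stability gives $\mathcal D(y)\ge r_0^2/(2L^2)-C\varepsilon$, and $\mathcal U$ is bounded.

We have the exact identity
$$
\Pi_\theta=\mathcal Z^{-1}e^{-n\mathcal D(y_w)/T}(\rho^p)^{\otimes n}.
$$
Under $(\rho^p)^{\otimes n}$, $\mathbb E\|y_w-m\|^2\le R^2/n$. Jensen's inequality therefore gives $\mathcal Z\ge e^{-C/T}$. By (8), $\Pi_\theta(\|y_w-m\|>T)\le e^{C/T-cnT}$, which proves the first claim.

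Under the product law, $\|\hat K-K\|_{\rm HS}$ has mean at most $R^2/\sqrt n$ and bounded differences $2R^2/n$. By McDiarmid's inequality it exceeds $T$ with probability at most $e^{-cnT^2}$. Under $\Pi_\theta$ this probability is at most $e^{C/T-cnT^2}\le e^{-1/T}$. ∎

### B.2 Proof of Theorem 1

Fix $w\in\mathcal W_\theta$. Then $\|y_w-y(\theta)\|\le C\varepsilon$.

**Step 1: the curvature matrix.** We claim that in both cases
$$
H=G^*BG+\Gamma,\qquad B=B_0+O(\varepsilon),\qquad\tfrac\gamma2I\preceq\Gamma\preceq\tfrac{3\gamma}2I .\tag{9}
$$
For Gauss–Newton, take $B=e_y^*e_y$ and $\Gamma=\gamma I$.

For the full Hessian, take $B=\nabla_y^2\ell(y_w,\theta)$. Then $\Gamma-\gamma I$ is block diagonal, with blocks $\langle p_w,\phi''(\xi_i)\rangle$, where $p_w=\nabla_y\ell(y_w,\theta)=p+O(T)$.

Fix $\xi\in\Xi$ and let $Q(x)=\langle p,\phi''(\xi)[x,x]\rangle$. Call $x$ inward if $x_l\xi_l\le0$ for all $l$. If $x$ is inward and $|x|\le1$, then $F(t)=\langle p,\phi(\xi+tx)\rangle$ is defined on $[0,1]$. Lemma 1 gives $|F|\le C\varepsilon^2$ and $|F^{(k)}|\le C\varepsilon$. By (5) with $\delta=\varepsilon^{1/k}$, we get $|Q(x)|\le C\varepsilon^{2-2/k}$.

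Any unit vector is a difference $x^+-x^-$ of inward vectors with disjoint supports, and
$$
Q(x^+-x^-)=2Q(x^+)+2Q(x^-)-Q(x^++x^-).
$$
Each block thus has norm at most $C\varepsilon^{2-2/k}$. Choosing $C_1$ large gives (9), and also $\gamma\ge T$. Since $\|G\|\le L$, the stated bounds on $H$ follow.

**Step 2: reduction to least squares.** Put $b=\partial_u\nabla_y\ell(y_w,\theta)$ and $\tilde g=-B^{-1}b$. By (4), $\tilde g=g+O(\varepsilon)$. The vector $x=-H^{-1}G^*b$ minimizes
$$
\Phi(x')=\langle Gx'-\tilde g,B(Gx'-\tilde g)\rangle+\langle x',\Gamma x'\rangle_n .
$$
Since $\partial_u\nabla_w\mathcal E=G^*b=-Hx$, formula (1) becomes
$$
u\cdot h=\partial_u\mathcal J(y_w,\theta)+\langle\nabla_y\mathcal J(y_w,\theta),Gx\rangle+\langle x,Hz-\nabla_w\mathcal J\rangle_n .
$$
The true derivative is $u\cdot\nabla j=\partial_u\mathcal J+\langle\nabla_y\mathcal J,g\rangle$, evaluated at $y(\theta)$. For admissible $z$ it follows that
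$$
|u\cdot(h-\nabla j)|^2\le C\big(\varepsilon^2+\|Gx-\tilde g\|^2+\gamma|x|_n^2\big)\le C\big(\varepsilon^2+\min\Phi\big).\tag{10}
$$

**Step 3: a test vector.** Let $\eta=(\hat K+\gamma I)^{-1}\dot m$. Perturb only the output weights, by taking $x_i'=(a_i\langle\eta,\phi(\xi_i)\rangle,0)$. Then $Gx'=\hat K\eta$ and $|x'|_n^2\le\langle\eta,\hat K\eta\rangle$. Hence
$$
\|Gx'-\dot m\|^2+\gamma|x'|_n^2\le\gamma^2\|\eta\|^2+\gamma\langle\eta,\hat K\eta\rangle=\gamma\langle\eta,\dot m\rangle .
$$
On $\mathcal W_\theta$ we have $\Sigma\preceq K\preceq\hat K+\gamma I$. By Cauchy–Schwarz,
$$
\langle\eta,\dot m\rangle^2=T^{-2}\langle\eta,\Sigma\dot p\rangle^2\le\mathcal I\,\langle\eta,\Sigma\eta\rangle\le\mathcal I\,\langle\eta,\dot m\rangle .
$$
So $\langle\eta,\dot m\rangle\le\mathcal I$. The right side of (10) is therefore at most
$$
\Delta(\theta,u):=C\big(\varepsilon^2+\|\dot m-g\|^2+\gamma\mathcal I\big).
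$$
This function is continuous. By Lemma 2, its average over the segment is at most
$$
C\,\frac\gamma T\,\varepsilon^{2-2/s}\Big(1+\frac{\varepsilon^{1/s}}r\Big).
$$
In both cases $(\gamma/T)\varepsilon^{2-2/s}\le C\sigma^2$. ∎

### B.3 Fine-Tuning Tracks the Equilibrium

**Lemma 4.** *Let $U:Y\to\mathbb R$ be convex and $C^3$, with second and third derivatives bounded by $C$. Let $\tilde\Pi\propto e^{-nU(y_w)/T}\rho_0^{\otimes n}$ and $n\ge C_0T^{-3}$. Write $E_i$ for conditional expectation given all neurons except $\xi_i$, and $Q_i=I-E_i$. Then, for $f\in L^2(\tilde\Pi)$,*
$$
\operatorname{Var}_{\tilde\Pi}f\le2\sum_i\tilde\Pi\big((Q_if)^2\big).
$$

*Proof.* Put $\delta=1/(nT)$ and $\phi_i=\phi(\xi_i)$. Fix $i\ne j$ and condition on the other neurons. Let $\nu$ be the conditional law of $(\xi_i,\xi_j)$, with marginals $\nu_i,\nu_j$, and let $\bar\nu=\nu_i\otimes\nu_j$. With $x=\frac1n\sum_{l\ne i,j}\phi_l$, define
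$$
\kappa=\langle\phi_i-\nu(\phi_i),\nabla^2U(x)(\phi_j-\nu(\phi_j))\rangle .
$$

Taylor expansion at $x$ gives $\nu\propto e^{-\delta\kappa+O(\delta^2)}\mu_i\otimes\mu_j$ for some probability measures $\mu_i,\mu_j$. Thus $\mu_i=(1+O(\delta))\nu_i$, and likewise for $j$. It follows that $\kappa$ integrates to $O(\delta)$ against either $\mu_i$ or $\mu_j$. Computing the marginals again improves the comparison to $\mu_i=(1+O(\delta^2))\nu_i$. Therefore
$$
\nu=(1+\omega)\bar\nu,\qquad\omega=-\delta\kappa+O(\delta^2),
$$
uniformly, and $\omega$ integrates to zero in either variable.

Under $\bar\nu$, decompose $f$ orthogonally as $f_0+f_i(\xi_i)+f_j(\xi_j)+f_{ij}$, where each nonconstant term has mean zero in each of its variables. Let $V^2=\|f_i\|^2+\|f_j\|^2+\|f_{ij}\|^2$, with norms in $L^2(\bar\nu)$. Then
$$
Q_if=f_i+f_{ij}-\int(f_i+f_{ij})\,\omega\,\mathrm d\nu_i ,
$$
and symmetrically for $j$. In particular, $V^2\le C\nu((Q_if)^2+(Q_jf)^2)$.

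Set $X=\bar\nu(\kappa f_if_j)$. Up to errors $O(\delta V\|f_{ij}\|+\delta^2V^2)$, expansion gives
$$
\bar\nu(Q_if\,Q_jf)\approx\|f_{ij}\|^2+2\delta X,\qquad\bar\nu(\omega\,Q_if\,Q_jf)\approx-\delta X,\qquad\delta\nu(\kappa\,Q_if\,Q_jf)\approx\delta X .
$$
Add the first two relations and subtract the third. Young's inequality absorbs the mixed error into $\|f_{ij}\|^2$, leaving
$$
\nu(Q_if\,Q_jf)\ge\delta\nu(\kappa\,Q_if\,Q_jf)-C\delta^2\nu\big((Q_if)^2+(Q_jf)^2\big).
$$

We may replace $\kappa$ by $\kappa_{ij}=\langle Q_i\phi_i,\nabla^2U(y_w)Q_j\phi_j\rangle$, because they differ by $O(\delta)$. The matrix $(\kappa_{ij})$ is positive semidefinite with bounded diagonal. Hence, pointwise,
$$
\sum_{i\ne j}\kappa_{ij}\,Q_if\,Q_jf\ge-C\sum_i(Q_if)^2 .
$$
Integrate and sum over pairs. The $Q_i$ are orthogonal projections, so $\mathsf Q=\sum_iQ_i$ satisfies
$$
\|\mathsf Qf\|^2\ge(1-C\delta-Cn\delta^2)\langle f,\mathsf Qf\rangle\ge\tfrac12\langle f,\mathsf Qf\rangle
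$$
in $L^2(\tilde\Pi)$. The spectrum of $\mathsf Q$ therefore avoids $(0,\frac12)$. Its kernel consists of the constants, since $\tilde\Pi$ is equivalent to a product measure. ∎

Let $P^\theta$ be the Markov kernel for training at $\theta$ for time $t_*$. Norms of measures are total variation norms.

**Lemma 5.** *Let $n\ge C_0T^{-3}$, $t_*=ne^{6\Lambda}$ and $\theta,\theta'\in\Theta_1$.*

1. *If $|\theta-\theta'|\le T^3$ and $0\le\lambda\le\Pi_\theta$, then $\|\lambda P^{\theta'}-\lambda(\Xi^n)\Pi_{\theta'}\|\le e^{-cnT}$.*
2. *If $y(\theta)=0$, then $\|\rho_0^{\otimes n}P^\theta-\Pi_\theta\|\le3e^{-1/T}$.*

*Proof.* We first replace $\ell$ by a convex function. Let $\ell_2$ be its quadratic Taylor polynomial at $y(\theta)$, and set
$$
U=\ell_2+\chi\big(\|y-y(\theta)\|^2/r_1^2\big)(\ell-\ell_2).
$$
Here $\chi$ is smooth, equals one on $[0,1]$, and vanishes on $[4,\infty)$. The $i$th derivative of $\ell-\ell_2$ is $O(\|y-y(\theta)\|^{3-i})$ for $i\le3$. Thus $\nabla^2U=B_0+O(r_1)$ and $\nabla^3U=O(1)$.

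For a small constant $r_1$, the function $U$ is strongly convex. For small $\varepsilon$, it agrees with $\ell$ on the ball of radius $2T$ about $m$. The proof of Lemma 3 applies to the corresponding $\tilde\Pi$. So both $\tilde\Pi$ and $\Pi_\theta$ give $\mathcal S=\{\|y_w-m\|\le T\}$ mass at least $1-e^{-cnT}$. The two measures are proportional on $\mathcal S'=\{\|y_w-m\|\le2T\}$. It follows that $\|\tilde\Pi-\Pi_\theta\|\le Ce^{-cnT}$, and that $\tilde\Pi\le2\Pi_\theta$ on $\mathcal S'$.

Fix all neurons except $\xi_i$, and call the resulting fiber good if it meets $\mathcal S$. A good fiber lies in $\mathcal S'$, because $2R/n\le T$. There $\nabla U=p+O(T)$, so the conditional log-density is a constant plus $-\langle p,\phi(\xi_i)\rangle/T+O(1)$. By Lemma 1 its oscillation is at most $6\Lambda+C$.

The uniform measure on $\Xi$ has Poincaré constant at most one. By comparison of densities, each good fiber has Poincaré constant at most $Ce^{6\Lambda}$. For each $i$, the other fibers have total mass at most $e^{-cnT}$. Lemma 4 now gives, for bounded $f\in H^1(\Xi^n)$,
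$$
\operatorname{Var}_{\Pi_\theta}f\le Ce^{6\Lambda}\int\sum_i|\partial_{\xi_i}f|^2\,\mathrm d\Pi_\theta+Cne^{-cnT}\|f\|_\infty^2 .
$$

The training semigroup $f\mapsto f_t$ contracts the supremum norm and satisfies
$$
\frac{\mathrm d}{\mathrm dt}\operatorname{Var}_{\Pi_\theta}f_t=-2T\int\sum_i|\partial_{\xi_i}f_t|^2\,\mathrm d\Pi_\theta .
$$
Apply Grönwall's inequality, and use $nT\ge n^{2/3}$ to absorb the factor $n$. For a constant $c_1>0$, which does not change when $C_0$ is increased,
$$
\|P^\theta f-\Pi_\theta f\|_{L^1(\Pi_\theta)}\le e^{-c_1nT}\|f\|_\infty .
$$
Consequently,
$$
0\le\lambda\le e^{c_1nT/2}\Pi_\theta\quad\Longrightarrow\quad\|\lambda P^\theta-\lambda(\Xi^n)\Pi_\theta\|\le e^{-c_1nT/2}.\tag{11}
$$

For part 1, the two losses differ by at most $CT^3$. Hence $\Pi_\theta\le e^{CnT^2}\Pi_{\theta'}$, and (11) applies at $\theta'$.

For part 2, $\mathrm d\rho_0^{\otimes n}/\mathrm d\Pi_\theta\le e^{n\mathcal E/T}\le e^{nL^2\|y_w\|^2/(2T)}$. So (11) applies to the restriction of $\rho_0^{\otimes n}$ to $\{\|y_w\|\le\sqrt{c_1}\,T/L\}$. Since $y_{\rho_0}=0$, McDiarmid's inequality bounds the discarded mass by $e^{-cnT^2}\le e^{-1/T}$. ∎

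### B.4 Proof of Theorem 2

**An ideal algorithm.** First suppose that, before each hypergradient, the weights are drawn afresh from the equilibrium law at the current training control.

Condition on $\theta_i$ and on all but one coordinate of $\zeta$. The $l$th query is then uniform on a segment of length $2l\varepsilon^{1/s}/\sqrt d$ in the remaining coordinate direction, and this segment lies in $\Theta_1$. Rounding increases a coordinate error by at most $\varepsilon$ and keeps it at most $2L_j$. Theorem 1 therefore bounds the mean square error of that coordinate of $h_l$ by
$$
C\big(\sqrt d\,\sigma^2+\varepsilon^2+e^{-1/T}\big)\le C\sqrt d\,\sigma^2 .
$$

If every $h_l$ were the exact gradient at its query, then $\nabla j(\theta_i)-\hat h$ would be, up to sign, an $(s-1)$st finite difference of $\nabla j$ with step $\varepsilon^{1/s}\zeta$. Its norm is at most $C\varepsilon^{1-1/s}$. Hence
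$$
\mathbb E|\hat h-\nabla j(\theta_i)|^2\le Cd^{3/2}\sigma^2 .
$$

Put $\hat{\mathcal R}=L_j(\theta_i-\theta_{i+1})$. The projection inequality gives $\hat h\cdot\hat{\mathcal R}\ge|\hat{\mathcal R}|^2$. By smoothness of $j$,
$$
L_j\big(j(\theta_{i+1})-j(\theta_i)\big)\le-\tfrac14|\hat{\mathcal R}|^2+|\hat h-\nabla j(\theta_i)|^2 .
$$
Also $|\mathcal R(\theta_i)|\le|\hat{\mathcal R}|+|\hat h-\nabla j(\theta_i)|$. Summing over $i$ and using $|j|\le L$ gives
$$
\mathbb E|\mathcal R(\theta_{\rm out})|^2\le C/N+Cd^{3/2}\sigma^2\le Cd^{3/2}\sigma^2 .
$$

**Comparison with Algorithm 1.** Condition on all the vectors $\zeta$. The record of rounded hypergradients then determines every control. We compare the joint laws of the record and the current weights in the two algorithms. By Lemma 5, the warm-up contributes at most $3e^{-1/T}$ in total variation.

Suppose that, given the record, the weights have law $\Pi_\theta$. Split $\Pi_\theta$ according to the value of the next rounded hypergradient. This gives at most $(3L_j/\varepsilon)^d$ pieces, each dominated by $\Pi_\theta$. On each piece, the path to the next query is deterministic and has at most $M_*=C\sqrt d\,T^{-3}$ steps.

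Apply Lemma 5 at each step. Since Markov kernels contract total variation, the piece ends within $M_*e^{-cnT}$ of its mass times the next equilibrium law. The same argument, without splitting, covers the move to the first query. By induction, the total discrepancy is at most
$$
3e^{-1/T}+sN(3L_j/\varepsilon)^dM_*e^{-cnT}\le4e^{-1/T},
$$
because $nT\ge C_0dT^{-2}$ and $\varepsilon^{-2}\le C/T$. Since $|\mathcal R|\le L_j$ and $e^{-1/T}\le C\varepsilon^2$, the stationarity bound transfers to Algorithm 1.

The total training time is at most $(1+sNM_*)t_*$, which gives the stated bound.

Finally, let $j$ be $\mu$-strongly convex on $\Theta_0$, and put $\theta^+=\theta-\mathcal R(\theta)/L_j$. Strong convexity, smoothness and the projection inequality give
$$
j(\theta^*)\ge j(\theta^+)+\mathcal R(\theta)\cdot(\theta^*-\theta)+\tfrac\mu2|\theta^*-\theta|^2 .
$$
Since $j(\theta^+)\ge j(\theta^*)$, we obtain $|\theta-\theta^*|\le2|\mathcal R(\theta)|/\mu$. This proves the last claim. ∎
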